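# A Short Proof of the Optimal Window Theorem for Proximal Graphical Event Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal graphical event models (PGEMs) let the rate of an event type depend on which of its parents have occurred within given time windows. The main result of Bhattacharjya, Subramanian and Gao on these models is that a likelihood maximizing window can be found among finitely many candidates and their left limits. We give one short proof that covers both a single parent and any number of parents, with the original candidate sets. It rests on the fact that, when the rates are held fixed, the log likelihood is monotone between consecutive candidates. The proof needs no formula for the optimal rates, no differentiation of the likelihood and no concavity, and it remains valid when the likelihood is unbounded.

## 1 Introduction and Related Work

An event dataset records what happened and when, as a list of labeled points on a continuous timeline. Such data are commonly described by *conditional intensity functions*, which give the current rate of each label in terms of the past. In a *graphical event model* [Didelez, 2008, Gunawardana and Meek, 2016], a directed graph specifies the labels on which each rate may depend.

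Bhattacharjya et al. [2018], henceforth BSG, introduced *proximal graphical event models*, in which a parent matters only through whether it has occurred in a recent window. The distinguishing feature of their approach is that windows are learned from the data. This rests on their Theorems 3 and 4, which reduce the search for one window to a finite set, for a single parent and for several parents respectively. We call this pair the optimal window theorem. It underlies both of their heuristics, and Behrendt [2020] uses it to choose horizons in timescale models, referring to BSG for the proof. The results of BSG on parent set search, which adapt earlier work on structure learning, are not our subject.

The original proof substitutes the maximum likelihood rates, differentiates the resulting nonlinear function of the window, and follows the sign of the derivative through cases. A separate theorem bounds the window from above. For several parents, the reader is referred to a similar analysis. That step needs a further argument: the sign analysis shows that the term for one pair of parental states is unimodal, and sums do not preserve unimodality.

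The closest earlier arguments come from change-point estimation for Poisson processes. Yang and Kuo [2001] observed that the negative log likelihood, with the optimal rates substituted, is concave between events. The best change point is therefore at an event or just before one. Dion-Blanc et al. [2023] extend this to several change points. Concavity can also be used to complete the argument of BSG, but it still works with the substituted rates, whose denominators may vanish.

In this paper, we compare windows before optimizing the rates. The device is a familiar one. It is standard that a Poisson change-point log likelihood with known constant rates is linear between events (see Kutoyants [1998] for such models), and that a supremum of affine functions on an interval is largest at an end. Our contribution is its use for PGEM windows, which has three benefits: 1) the nonlinear optimization disappears from the proof; 2) both theorems and the upper bound on the window come from the same few lines; 3) vanishing durations and unbounded likelihoods need no special treatment. We use no result of BSG or of the other works cited.

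## 2 Notation and Model Formulation

### 2.1 Preliminaries

The data are finitely many labeled events in $[0,T]$. Fix a label $X$ and a parent $Z$ of $X$, possibly $X$ itself. We assume that $Z$ occurs before $T$, since otherwise its window has no effect. Let $\tau_1<\dots<\tau_n$ be the times before $T$ at which $Z$ occurs, and put $\tau_{n+1}=T$. The inter-event times are

$$\{\hat t_{zz}\}=\{\tau_{i+1}-\tau_i : 1\le i\le n\},$$

$$\{\hat t_{zx}\}=\{t-\tau_i : 1\le i\le n,\ X \text{ occurs at } t\in(\tau_i,\tau_{i+1}]\}.$$

We write $\bar W=\max\{\hat t_{zz}\}$.

### 2.2 PGEM Formulation

A parent with window $v$ is *active* at time $t$ if it occurs in $[t-v,t)$. The parents of $X$ other than $Z$ form a possibly empty set $\mathbf Y$, and their windows are fixed. Their joint state $\mathbf y$, which records which of them are active, is a step function of time. A *switch* is a time at which one of them turns on or off.

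When $Z$ has window $w\ge 0$, it is active on the disjoint union

$$A_w=\bigcup_{i=1}^n\big(\tau_i,\ \min\{\tau_i+w,\tau_{i+1}\}\big]. \tag{1}$$

The full parental state $\mathbf u$ is $(\mathbf y,z)$ on $A_w$ and $(\mathbf y,\bar z)$ elsewhere. Let $N_w(\mathbf u)$ be the number of occurrences of $X$ in state $\mathbf u$, and let $D_w(\mathbf u)$ be the time spent in that state. The sum $D_w(\mathbf y,z)+D_w(\mathbf y,\bar z)$ does not depend on $w$.

The contribution of the $i$th interval in (1) to $D_w(\mathbf y,z)$ grows at unit speed while the time $\tau_i+w$ precedes $\tau_{i+1}$ and has state $\mathbf y$. Otherwise it stays constant. So $D_w(\mathbf y,z)$ is continuous and piecewise linear in $w$. The *change points* $\hat C$ are the windows $w>0$ at which one of these functions changes slope, and

$$\hat C\subseteq\{\hat t_{zz}\}\cup\{s-\tau_i : 1\le i\le n,\ s \text{ is a switch in } (\tau_i,\tau_{i+1})\}. \tag{2}$$

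The model assigns a rate $\lambda_{\mathbf u}\ge0$ to each state. Its log likelihood is a sum over nodes, and the only term involving $w$ or these rates is

$$\ell(w,\lambda)=\sum_{\mathbf u}\big(N_w(\mathbf u)\ln\lambda_{\mathbf u}-\lambda_{\mathbf u}D_w(\mathbf u)\big), \tag{3}$$

where $\ln 0=-\infty$ and $0\ln0=0$. The score of a window is $L(w)=\sup_\lambda\ell(w,\lambda)$, which may be $+\infty$. The *left limit* $c^-$ of a window $c>0$ is scored in the same way, using the limiting counts and durations:

$$\ell(c^-,\lambda)=\lim_{w\uparrow c}\ell(w,\lambda),\qquad L(c^-)=\sup_\lambda\ell(c^-,\lambda).$$

## 3 Learning Windows

We first state the two parts of the optimal window theorem, and then discuss ties and the computation of the candidates. The proofs are in Section 6.

### 3.1 Candidate Windows

With one parent, the inter-event times supply all the candidates.

**Theorem 1** (Theorem 3 of BSG). *Let $Z$ be the only parent of $X$, and let $W^*=\{\hat t_{zx}\}\cup\{\bar W\}$. Then*

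$$\sup_{w>0}L(w)=\max_{c\in W^*}\ \max\{L(c),L(c^-)\}. \tag{4}$$

With further parents, the change points are added.

**Theorem 2** (Theorem 4 of BSG). *For any set $\mathbf Y$ of other parents with any fixed windows, (4) holds with $W^*=\{\hat t_{zx}\}\cup\hat C$. It also holds with any larger finite set of positive windows.*

Informally, enlarging the window between two candidates moves no occurrence of $X$ to a different state. It only transfers time from the states $(\mathbf y,\bar z)$ to the states $(\mathbf y,z)$. At fixed rates, the effect of this transfer has the same sign throughout, so one of the two ends is at least as good as any window in between.

The proof also shows that all windows $w\ge\bar W$ are equivalent, which is Theorem 2 of BSG. If a left limit $c^-$ attains the maximum in (4), it shows that $L(c-\epsilon)$ tends to the optimal value as $\epsilon\downarrow0$.

### 3.2 Ties and Computation

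The next statement accounts for maximizing windows outside the candidate set.

**Proposition 3.** *Suppose that $(w,\lambda)$ maximizes $\ell$, with $0<w\le\bar W$. In the setting of Theorem 1, $w\in W^*$ provided that $X$ occurs at least once. In the setting of Theorem 2, either $w\in W^*$ or every window between its two neighbors in $W^*\cup\{0\}$ is also optimal.*

Such ties do arise with several parents. For instance, $L$ is constant if $Z$ can be active only in states $\mathbf y$ in which $X$ never occurs.

By Theorem 2, the explicit set on the right of (2) may be used in place of $\hat C$. BSG instead obtain the change points from their Algorithm 1. Section 6.1.3 restates that routine, with two notational corrections, and verifies it.

**Proposition 4.** *The output of Algorithm 1 of BSG contains $\hat C$.*

## 4 Examples

Two small datasets illustrate Theorem 2. Each has one other parent $Y$. A state with one occurrence of $X$ and duration $d$ contributes $-1-\ln d$ to $L$, and a state with no occurrence contributes $0$.

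**Change points are needed.** Let $T=10$, with $Y$ at times $1$ and $7$, $Z$ at time $4$, and $X$ at times $2$ and $6$. Give $Y$ the window $2$. Then $\{\hat t_{zx}\}=\{2\}$, $\bar W=6$ and $\hat C=\{3,5,6\}$. We have $L(w)=-2-\ln P(w)$, with $P$ as follows.

| $w$ | $(0,2)$ | $[2,3]$ | $[3,5]$ | $[5,6]$ |
|---|---|---|---|---|
| $P(w)$ | $4(6-w)$ | $4w$ | $3(7-w)$ | $2(w-2)$ |

The unique optimal window is the change point $5$, which the candidate set of Theorem 1 would miss.

**The likelihood can be unbounded.** Let $T=4$, with $Z$, $Y$ and $X$ at times $1$, $2$ and $3$ respectively. Give $Y$ the window $1$. For $1\le w<2$, the occurrence of $X$ lies in a state of duration $2-w$, so $L(w)=-1-\ln(2-w)$. Both sides of (4) equal $L(2^-)=+\infty$. The usual rate estimate, count divided by duration, is undefined at this left limit.

## 5 Conclusions

We have reproved the optimal window theorem for PGEMs, with the original candidate sets and any number of parents. The proof uses two facts: 1) the counts are constant between candidates; 2) at fixed rates, the rest of the log likelihood is monotone there. No property of the logarithm enters. The same proof therefore applies when (3) is augmented by a finite penalty on the rates, apart from the step that discards the zero window, which must then be kept as a candidate.

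## 6 Supplementary Material

### 6.1 Theorem Proofs

#### 6.1.1 Proof for Theorems 1 and 2

By (1), the length of $A_w$ increases strictly up to $w=\bar W$, and $A_w$ is constant from there on. So $\bar W$ is a change point and belongs to $W^*$ in both theorems, and larger windows are equivalent to it.

Let $0<w<\bar W$, and let $a\le w<b$ be consecutive points of $W^*\cup\{0\}$. An occurrence of $X$ at $t\in(\tau_i,\tau_{i+1}]$ lies in $A_v$ exactly when $v\ge t-\tau_i$, and this threshold is in $W^*$. Hence all counts are constant for $v\in[a,b)$. For fixed $\lambda$ and such $v$, (3) becomes

$$\ell(v,\lambda)=\text{const}+\sum_{\mathbf y}(\lambda_{\mathbf y,\bar z}-\lambda_{\mathbf y,z})\,D_v(\mathbf y,z), \tag{5}$$

where the constant may be $-\infty$.

This function of $v$ is monotone. In Theorem 1, the sum is a single multiple of the increasing function $D_v(z)$. In Theorem 2, it is affine, since $(a,b)$ contains no change point. Therefore $\ell(w,\lambda)\le\max\{\ell(a,\lambda),\ell(b^-,\lambda)\}$, and taking the supremum over $\lambda$ gives

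$$L(w)\le\max\{L(a),L(b^-)\}.$$

If $a=0$, we use $L(0)\le L(\bar W)$. This holds because giving each state $(\mathbf y,z)$ the rate $\lambda_{\mathbf y,\bar z}$ reproduces the value $\ell(0,\lambda)$ at every window. We have proved "$\le$" in (4).

The reverse inequality follows from $L(c^-)\le\liminf_{w\uparrow c}L(w)$, which we get by letting $w\uparrow c$ in $\ell(w,\lambda)\le L(w)$. $\square$

#### 6.1.2 Proof for Proposition 3

Suppose that $w\notin W^*$. Then (5) has a finite maximum at an interior point of $[a,b)$. In the setting of Theorem 2, it is affine and hence constant.

In the setting of Theorem 1, $D_v(z)$ is strictly increasing, so $\lambda_z=\lambda_{\bar z}$. This common rate is positive because $X$ occurs. With equal rates the window is irrelevant, so $(v,\lambda)$ is a maximizer for every $v$. But $N_v(z)=0<D_v(z)$ for small $v>0$, and there lowering $\lambda_z$ increases $\ell$. This is a contradiction. $\square$

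#### 6.1.3 Proof for Proposition 4

Algorithm 1 of BSG outputs $\{\hat t_{zz}\}$ together with one list for each gap $(\tau_i,\tau_{i+1})$ and each parent $Y\in\mathbf Y$. Let $v$ be the window of $Y$. An occurrence of $Y$ at $t$ makes it active on $(t,t+v]$, and we call $t+v$ its *expiry*. The list stores times as offsets from $\tau_i$ and is built as follows.

1. Take the last occurrence of $Y$ at or before $\tau_i$, if there is one. Stop if its expiry is at least $\tau_{i+1}$. Record the expiry if it lies in the gap.
2. Go through the occurrences $t$ of $Y$ in the gap in order. If $t$ is no later than the last recorded expiry, delete that expiry, and otherwise record $t$. Then stop if $t+v>\tau_{i+1}$, and otherwise record $t+v$.

Here we read the printed $w_{yz}$ as $v=w_{yx}$. We also let step 1 include an occurrence at $\tau_i$ itself, which matters only for simultaneous events. The printed deletion test compares $t$, rather than $t-\tau_i$, with the stored offset. Since $\tau_i\ge0$, it implies the test in step 2, and the argument below covers either version.

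Every switch of $Y$ in the gap is an occurrence in the gap, the expiry of such an occurrence, or the expiry in step 1. The routine omits such a point of the gap in only two situations. If it has stopped, then $Y$ stays active for the rest of the gap, and no switch remains. If it deletes an expiry and skips $t$, then the two active intervals merge, and neither point is a switch. So the output contains the right side of (2), and hence $\hat C$. $\square$
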